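# Isometries preserve estimation performance in AWGN: a transfer theorem and a case study

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressive measurements that nearly preserve pairwise distances on a signal set are known to preserve the Cramér–Rao and Ziv–Zakai lower bounds, up to an SNR penalty. We prove that they also preserve the performance of estimators. Suppose that distances are distorted by at most $1\pm\epsilon$, where $\epsilon\le c\delta^{14}$ for an absolute constant $c$. Then every estimator of the signal from full data in additive white Gaussian noise (AWGN) has a compressive counterpart whose error distribution is as good at every signal, up to factors $1+\delta$ in effective SNR, error size and error probability. The same holds in the other direction. The signal set and the dimensions are arbitrary, and the measurement map need not be random or linear. For a parameter of the signal, the analogous statement is false in general. We show that the minimax mean squared error of every parameter is preserved above a threshold: the signal must be locatable within $\rho$ noise standard deviations with probability $1/2$, where $\epsilon\rho^2\le c\delta^5$. For a single sinusoid, this shows that $O(\log N)$ random projections preserve the minimax frequency error whenever the effective SNR exceeds $\log N$ by a fixed factor. The counterparts are shown to exist, and are not claimed to be efficiently computable.**

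## I. Introduction

Ramasamy, Venkateswaran and Madhow [1], [2] proposed a design principle for compressive estimation. If $M$ projections of an $N$-dimensional signal preserve the geometry of the signal set, then their only effect should be to scale the SNR by $M/N$. They proved this for the Cramér–Rao lower bound (CRLB) and for the Ziv–Zakai bound. In this paper, we ask whether it holds for the errors that estimators actually make.

Preservation of the bounds does not answer this question. The bounds depend on one tangent plane or one pair of signals at a time, whereas an estimator must contend with all signals at once. Nor can one pass from pairs to the whole set by continuity. An $\epsilon$-isometry can change a log-likelihood ratio by $\epsilon$ times the signal energy, and it can erase a parameter completely (Section V).

Our results are the following.

- **Signals (Theorem 1).** Under a pairwise $\epsilon$-isometry with $\epsilon\le c\delta^{14}$, every signal estimator can be transferred between the full and compressive experiments at a cost of factors $1+\delta$. The guarantee holds at all signals and all error levels simultaneously, and it is multiplicative in the error probability. It therefore covers Bayes risk, minimax risk and rare outliers, for every nondecreasing loss of the error norm (with the error scaled by $1+\delta$).
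- **Parameters (Theorem 2).** Above the threshold described in the abstract, the minimax mean squared error (MSE) of every parameter is preserved within $1+\delta$. Its error distribution is preserved up to a scale factor $1+\delta$ and an additive $\delta$.
- **Sharpness.** Pairwise isometry is necessary in Theorem 1, and a threshold condition is necessary in Theorem 2. The slack $\delta$ cannot be of smaller order than $\sqrt\epsilon$, and this order is attained for the Bayes MSE of the signal.
- **Sinusoids.** We apply Theorem 1 to mixtures with no frequency separation, and Theorem 2 to the frequency of a single tone.

**Related Work:** Random isometries are available for smooth manifolds [3] and for images of polynomial maps [4]. Some statistical quantities are known to be monotone in the pairwise distances. Slepian's inequality [5] gives this for the error probability of equal-energy signaling, and Aishwarya and Li [6] proved it for output entropy and mutual information. Neykov [7] expresses the minimax MSE over a convex set through local metric entropy, up to constant factors. Precise relations between denoising and compressed sensing have been developed for Gaussian matrices and particular estimators, for example in [8], [9]. We know of no earlier result that transfers arbitrary estimators, or entire error distributions, under an isometry condition alone.

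Our proof borrows several tools. These are Gaussian interpolation of a smoothed extremum [10], the perceptron-type argument behind core-sets for balls [11], sampling of violated constraints [12], hypercontractivity [13], [14], and comparison of estimators across scales [15]. The main new ingredient is a smooth, dimension-free, multiplicative approximation of the Bayes error (Lemma 1).

## II. Transfer of estimators under isometries

Let $\mathcal S\subset\mathbb R^N$ be any set of signals and $T:\mathcal S\to\mathbb R^M$ a measurement map. Complex vectors are treated as real vectors of twice the length. We compare two experiments:
$$
\mathrm{Full}(v):\ y=x+\mathcal N(0,v\mathbb I_N),\qquad \mathrm{Comp}(v):\ y=Tx+\mathcal N(0,v\mathbb I_M).
$$
The measurements of [1] are $\mathrm{Comp}(N\sigma^2/M)$, where $T=A$ has entries of variance $1/M$. Comparing the two experiments at equal $v$ therefore builds in the SNR penalty $M/N$.

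Estimators may be randomized. In particular, an estimator designed for one noise variance can be run at any smaller variance by adding noise. The letters $c,C$ denote positive absolute constants.

**Definition 1.** *The map $T$ is an $\epsilon$-isometry on $\mathcal S$ if, for all $x,x'\in\mathcal S$,*
$$
(1-\epsilon)\|x-x'\|\le\|Tx-Tx'\|\le(1+\epsilon)\|x-x'\|.
$$

**Theorem 1.** *Let $0<\delta\le1$ and $\sigma>0$, and let $T$ be an $\epsilon$-isometry on $\mathcal S$ with $\epsilon\le c\delta^{14}$. For every estimator $\hat x$ for $\mathrm{Full}((1+\delta)\sigma^2)$ there is an estimator $\tilde x$ for $\mathrm{Comp}(\sigma^2)$ such that*
$$
P_x\big(\|\tilde x-x\|>(1+\delta)r\big)\le(1+\delta)\,P_x\big(\|\hat x-x\|>r\big)\tag{1}
$$
*for all $x\in\mathcal S$ and $r\ge0$. The same holds with Full and Comp exchanged.*

**Remark:** Integrating (1) gives, for every nondecreasing $\ell\ge0$ and every $x\in\mathcal S$,
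$$
\mathbb E_x\,\ell\big(\|\tilde x-x\|/(1+\delta)\big)\le(1+\delta)\,\mathbb E_x\,\ell(\|\hat x-x\|).
$$
One estimator $\tilde x$ serves all priors and all such losses. Sharp minimax constants, oracle inequalities and error exponents for denoising thus carry over, with these factors, to every matrix that is an $\epsilon$-isometry on the signal set.

**Intuitive interpretation:** Take $\sigma=1$. Within a cluster of signals of radius $\rho$, the isometry changes the Bayes error by a factor of about $e^{\epsilon\rho^2}$. This is harmless for small clusters. For large clusters we spend a little extra SNR to reduce the error probability by a factor $e^{-\gamma\rho^2}$, where $\gamma$ depends only on $\delta$. When $\epsilon\ll\gamma$, the gain pays for the loss at every scale.

## III. Proof of the transfer theorem

In Sections III and IV we scale to $\sigma=1$ and take $\delta$ below a small absolute constant. It suffices to prove each theorem with $O(\delta)$ in place of $\delta$ in the noise variance and in the conclusion.

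A *task* is a triple $(x,f,r)$ with $x\in\mathcal S$, $f\in\mathbb R^d$ and $r\ge0$. An estimator $\hat f$ fails the task with probability $P_x(\|\hat f-f\|>r)$. We use two standard facts about a family of upper bounds on failure probabilities.

- **(D1)** One estimator meets all the bounds if each finite subfamily can be met.
- **(D2)** A finite family can be met if every positively weighted sum of the bounds can be met.

To see these, allow estimates in the one-point compactification of $\mathbb R^d$. The randomized estimators in a dominated experiment then form a weakly compact convex set, on which failure probabilities are affine and lower semicontinuous [16]. Compactness gives (D1), and separation of convex sets gives (D2). An output at infinity fails every task and can be replaced by $0$.

### A. A smooth approximation of the Bayes error

Fix closed balls $B_j=B(f_j,r_j)\subset\mathbb R^d$, $1\le j\le n$. For weights $q\in(0,\infty)^n$, let
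$$
L(q)=\min_a\sum_jq_j1\{\|a-f_j\|>r_j\}.
$$
Define $L_\delta(q)$ in the same way with radii $(1+\delta)r_j$.

Write $\partial_j$ for the derivative with respect to $\log q_j$. Call a smooth positive function $G$ *$(\alpha,\beta)$-regular* if
$$
\sum_j|\partial_j\log G|\le\alpha,\qquad\sum_{j,l}|\partial_j\partial_l\log G|\le\beta.
$$
Nonzero linear forms with nonnegative coefficients are $(1,2)$-regular. The constants add under products and scale by $|s|$ under $s$th powers. A sum of $(\alpha,\beta)$-regular functions is $(\alpha,\beta+2\alpha^2)$-regular.

**Lemma 1.** *There is a function $\Psi$, homogeneous of degree one, with*
$$
L_\delta\le\Psi\le(1+3\delta)L,
$$
*which is either identically zero or $(2,24\delta^{-4})$-regular.*

*Proof.* If $L_\delta$ vanishes at one $q$, it vanishes at all $q$, and we take $\Psi=0$. Otherwise, order the balls so that $r_1\le\dots\le r_n$. Put $S_i=q_1+\dots+q_i$ and $q(J)=\sum_{j\in J}q_j$. For an index $i$ and a point $a$, define
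$$
\mathcal M(i,a)=\{j:\ j<i\ \text{ or }\ \|a-f_j\|>(1+\delta)r_j\},\qquad E(i,a)=q(\mathcal M(i,a)).
$$
Then $E(i,a)\ge\max(L_\delta,S_{i-1})>0$.

Let $k=\lceil\delta^{-2}\rceil$ and $m=\lceil\delta^{-4}\rceil$. A *path* is a sequence $(i;j_1,\dots,j_l)$ with $0\le l\le k$, generated as follows. Start at $a_0=f_i$. At step $t$, choose $j_t\in\mathcal M(i,a_{t-1})$ and let $a_t$ be the projection of $a_{t-1}$ onto $B_{j_t}$. The weight of the path is
$$
w=\prod_{t=1}^l\frac{q_{j_t}}{E(i,a_{t-1})}.
$$
For fixed $i$ and $l$, the weights sum to one. The set of paths does not depend on $q$. Define
$$
F=\sum_{\text{paths}}w\,\frac{q_i}{q_i+E(i,a_l)}\,E(i,a_l)^{-m},\qquad\Psi=\Big(\frac F{3(k+1)}\Big)^{-1/m}.
$$

*Upper bound on $F$.* With $E_i=\max(L_\delta,S_{i-1})$, we have
$$
F\le(k+1)\sum_i\frac{q_i}{q_i+E_i}E_i^{-m}.
$$
The indices with $S_i\le L_\delta$ contribute at most $L_\delta^{-m}$ to the sum, and so does the first index with $S_i>L_\delta$. Each later index contributes
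$$
(1-S_{i-1}/S_i)S_{i-1}^{-m}\le S_{i-1}^{-m}-S_i^{-m},
$$
and these terms telescope to at most $L_\delta^{-m}$. Hence $F\le3(k+1)L_\delta^{-m}$, so $\Psi\ge L_\delta$.

*Lower bound on $F$.* We claim that
$$
F\ge(\delta/3)(\delta/2)^k\big((1+2\delta)L\big)^{-m}.\tag{2}
$$
If $S_n\le(1+\delta)L$, the paths of length zero give $F\ge S_n^{-m}/2$, which suffices.

Otherwise, let $a^*$ attain $L$ and put $H=\{j:a^*\in B_j\}$. Then $q(H^c)=L$ and $q(H)>\delta L$. Let $I$ consist of those $i\in H$ with $q(H\cap[1,i))\le\delta L$. Then $q(I)>\delta L$.

Fix $i\in I$, and call a path from $i$ *good* if all its indices $j_t$ lie in $H\cap[i,n]$. Each step of a good path projects onto a ball containing $a^*$ and moves by more than $\delta r_{j_t}\ge\delta r_i$. It therefore decreases $\|a_t-a^*\|^2$ by more than $\delta^2r_i^2$. Since $\|a_0-a^*\|\le r_i$, good paths have length less than $k$. (If $r_i=0$, they have length zero.)

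The indices outside $H\cap[i,n]$ have total mass at most $(1+\delta)L$. So whenever $E(i,a)>(1+2\delta)L$, a fraction at least $\delta/2$ of the mass of $\mathcal M(i,a)$ extends a good path to a good path. The good paths stopped at the first time that $E\le(1+2\delta)L$ thus have total weight at least $(\delta/2)^k$. Finally,
$$
\sum_{i\in I}\frac{q_i}{q_i+2L}\ge\frac{q(I)}{q(I)+2L}\ge\frac\delta3.
$$
This proves (2). Since $m^{-1}\log\big(9(k+1)\delta^{-1}(2/\delta)^k\big)=O(\delta^2\log(1/\delta))$, we obtain $\Psi\le(1+3\delta)L$.

*Regularity.* Each term of $F$ is homogeneous of degree $-m$. It is a product of powers of linear forms, and the absolute values of the exponents sum to at most $m+2k+2\le2m$. Hence $F$ is $(2m,4m+8m^2)$-regular and $\Psi$ is $(2,4+8m)$-regular. ∎

### B. Transfer at one scale

**Proposition 1.** *Let $T$ be an $\epsilon$-isometry with $\epsilon\le1/2$. Let experiments $0$ and $1$ be $\mathrm{Full}(1)$ and $\mathrm{Comp}(1)$, in either order. For $s=0,1$, let $\hat x^s$ be a signal estimator for experiment $s$, and put $b^s(x)=P_x^s(\|\hat x^s-x\|>\rho)$. For every estimator $\hat f$ for experiment $0$ there is an estimator $\tilde f$ for experiment $1$ such that, for all tasks,*
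$$
P_x^1\big(\|\tilde f-f\|>(1+\delta)r\big)\le\Lambda\Big[P_x^0\big(\|\hat f-f\|>r\big)+2b^0(x)\Big]+2b^1(x),\tag{3}
$$
*where $\Lambda=(1+3\delta)\exp(C\epsilon\delta^{-4}\rho^2)$.*

*Proof.* By (D1) and (D2), it suffices to prove the average of (3) over finitely many tasks $(x_j,f_j,r_j)$ under a positive prior $\pi$. Let $u_j^s$ be the mean of the observation in experiment $s$ when the signal is $x_j$. Put $q_j^s(y)=\pi_j\phi(y-u_j^s)$, where $\phi$ is the standard Gaussian density, and write $\langle G\rangle_s=\int G(q^s(y))\,dy$.

The smallest possible average of the left side of (3) is $\langle L_\delta\rangle_1$. The average failure probability of $\hat f$ is at least $\langle L\rangle_0$.

*Localization.* Let $J_i=\{j:\|x_j-x_i\|\le2\rho\}$, $Z=\sum_jq_j$ and $Z_i=q(J_i)$. Let $L_i$ and $\Psi_i$ be the functions $L$ and $\Psi$ for the balls indexed by $J_i$. Set
$$
G_i=\frac{q_i}{Z_i}\Psi_i,\qquad D=\sum_i\frac{q_i(Z-Z_i)}Z.
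$$
For each $i$ we have $L_\delta\le Z-Z_i+\Psi_i$. Averaging this with weights $q_i/Z$ gives the first inequality below:
$$
L_\delta\le D+\sum_iG_i,\qquad\sum_iG_i\le(1+3\delta)(L+D).\tag{4}
$$
The second follows from $L_i\le\min(L,Z_i)$, which gives
$$
\frac{q_i}{Z_i}L_i\le\frac{q_i}ZL+\frac{q_i(Z-Z_i)}Z.
$$

The quantity $\langle D\rangle_s$ is the probability that the true signal and a posterior sample are more than $2\rho$ apart. In that event, one of them is more than $\rho$ from $\hat x^s$. Both have the same joint law with the observation, so
$$
\langle D\rangle_s\le2\sum_j\pi_jb^s(x_j).\tag{5}
$$

*Interpolation.* Fix $i$ with $G_i\not\equiv0$. This function is homogeneous of degree one and depends only on the coordinates in $J_i$. Factoring out $\phi(y-u_i^s)$ gives
$$
\langle G_i\rangle_s=\mathbb E\,G_i\Big(\big(\pi_je^{\xi_j-\Sigma_{jj}^s/2}\big)_{j\in J_i}\Big),\qquad\xi\sim\mathcal N(0,\Sigma^s),
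$$
where $\Sigma_{jl}^s=(u_j^s-u_i^s)^T(u_l^s-u_i^s)$. By polarization and the isometry, every entry of $\Delta=\Sigma^1-\Sigma^0$ has absolute value at most $C\epsilon\rho^2$.

Let $\varphi(t)$ be the same expectation with covariance $\Sigma^0+t\Delta$. Gaussian integration by parts gives
$$
\varphi'(t)=\tfrac12\sum_{j,l}\Delta_{jl}\,\mathbb E\,\partial_j\partial_lG_i-\tfrac12\sum_j\Delta_{jj}\,\mathbb E\,\partial_jG_i.
$$
All terms are integrable, because $G_i\le2Z_i$ and $G_i$ is $(4,C\delta^{-4})$-regular. Regularity also gives $|\varphi'|\le C\epsilon\delta^{-4}\rho^2\varphi$. Hence
$$
\langle G_i\rangle_1\le e^{C\epsilon\delta^{-4}\rho^2}\langle G_i\rangle_0.
$$
Summing over $i$ and using (4), we get
$$
\langle L_\delta\rangle_1\le\langle D\rangle_1+\Lambda\big(\langle L\rangle_0+\langle D\rangle_0\big).
$$
Now apply (5). ∎

### C. Trading SNR for reliability

Let $U$ be the Gaussian noise operator with correlation $(1+\delta)^{-1/2}$. It describes the effect of adding noise so as to multiply the variance by $1+\delta$. For $\psi\ge0$, the inequalities of Nelson [13] and Borell [14] state that
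$$
\begin{aligned}
\|U\psi\|_b&\le\|\psi\|_a&&\text{if }1\le a\le b\text{ and }b-1\le(1+\delta)(a-1),\\
\|U\psi\|_b&\ge\|\psi\|_a&&\text{if }b\le a<1\text{ and }1-b\le(1+\delta)(1-a).
\end{aligned}\tag{6}
$$

Fix an estimator $\hat x$ for $\mathrm{Full}((1+\delta)^3)$, and let $p_x(r)=P_x(\|\hat x-x\|>r)$. Call $(x,r)$ *active* if $p_x(r)\le1-\delta$. An active pair stays active when $r$ increases. Put $\gamma=\delta^6/2000$.

**Lemma 2.** *For every $\rho\ge\delta^{-7/2}$ there is an estimator $\hat x_\rho$ for $\mathrm{Full}(1)$ such that, for all active $(x,r)$ with $r\ge\rho$,*
$$
P_x\big(\|\hat x_\rho-x\|>(1+5\delta)r\big)\le e^{-\gamma\rho^2}p_x(r).
$$

*Proof.* By (D1), we may restrict attention to finitely many pairs $(x,r)$.

*Step 1: selection from a list.* We first build an estimator $x'$ for $\mathrm{Full}(1+\delta)$. Using auxiliary Gaussian noise, split the observation into independent observations $y'$ and $y''$, with noise variances $(1+\delta)^2$ and $(1+\delta)^2/\delta\le2/\delta$. Run $\hat x$ on $n=\lceil e^{\delta^4\rho^2/200}\rceil$ copies of $y'$, each degraded independently to variance $(1+\delta)^3$. Let $x'$ be the candidate nearest to $y''$.

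Fix $(x,r)$. Write $p=p_x(r)$ and $p'=P_x(\|x'-x\|>(1+\delta)r)$. A union bound gives $p'\le np$.

Let $\psi\in[0,1]$ be the probability that $\|\hat x-x\|\le r$, conditional on its standardized input noise. Then $\mathbb E\psi\ge\delta$. No candidate is within $r$ of $x$ with probability $\mathbb E(1-U\psi)^n$, which is at most $p$. The second inequality in (6), with $a=\delta/4$ and $b=-\delta/2$, also gives
$$
\mathbb E(1-U\psi)^n\le n^{-\delta/2}\,\mathbb E(U\psi)^{-\delta/2}\le n^{-\delta/2}\big(\mathbb E\psi^{\delta/4}\big)^{-2}\le\delta^{-2}n^{-\delta/2}.
$$

Consider two fixed candidates at distances $u\le r$ and $t>(1+\delta)r$ from $x$. They are at most $t+u$ apart. So $y''$ prefers the second with probability at most $e^{-\delta(t-u)^2/16}\le e^{-\delta^3\rho^2/16}$. With $\tau=e^{-\delta^3\rho^2/20}\ge ne^{-\delta^3\rho^2/16}$, we conclude that
$$
p'\le np,\qquad p'\le\min\big(p,\ \delta^{-2}e^{-\delta^5\rho^2/400}\big)+\tau.\tag{7}
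$$

*Step 2: a trimmed mean.* Given an observation from $\mathrm{Full}(1)$, let $\nu$ be the conditional law of $x'$ when it is run after adding noise. Among the finitely many balls $B(x,(1+\delta)r)$, call those of $\nu$-mass at least $1-\delta$ *heavy*. Let $\hat x_\rho$ be the mean of $\nu$ conditioned on a smallest heavy ball $B_*$, or $0$ if no ball is heavy.

Suppose $B=B(x,r')$ is heavy. It meets $B_*$, so every point of $B_*$ is within $3r'$ of $x$. Also, $B^c$ has conditional mass at most $\delta/(1-\delta)$. Hence $\|\hat x_\rho-x\|\le(1+3\delta)r'$.

The first inequality in (6), with $b=2$ and $a=(2+\delta)/(1+\delta)$, gives $\mathbb E\,\nu(B^c)^2\le(p')^{1+\delta/3}$ for $B=B(x,(1+\delta)r)$. By Markov's inequality, the probability in the lemma is at most $\delta^{-2}(p')^{1+\delta/3}$.

We bound this using (7). If $p\le\tau$, then
$$
(p')^{1+\delta/3}\le n^2p\,\tau^{\delta/3}\le4p\,e^{-\delta^4\rho^2/150}.
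$$
If $p>\tau$, then $p'\le2p$ and $p'\le2\delta^{-2}e^{-\delta^5\rho^2/400}$, so
$$
(p')^{1+\delta/3}\le4p\,e^{-\delta^6\rho^2/1200}.
$$
Since $\delta^6\rho^2\ge1/\delta$, the factor $4\delta^{-2}$ is absorbed by reducing the exponent to $\gamma\rho^2$. ∎

### D. Combining the scales

*Proof of Theorem 1.* By (D1), assume that $\mathcal S$ is finite. Define
$$
\rho_0=0,\qquad\rho_k=\delta^{-7/2}(4/\delta)^{k-1}\quad(k\ge1),\qquad g_k=e^{-\gamma\rho_k^2}.
$$
For $k\ge1$, let $\hat x_k$ be the estimator of Lemma 2 at radius $\rho_k$. Let $\hat x_0$ be $\hat x$, run after adding noise. For every $k\ge0$ and every active $(x,r)$ with $r\ge\rho_k$, the error of $\hat x_k$ exceeds $(1+5\delta)r$ with probability at most $g_kp_x(r)$.

Put $\lambda=(1+5\delta)(1+\delta)$ and
$$
R_k(r)=\lambda r+\delta\sum_{i\ge k+2,\ \rho_i\le r}\rho_i\ \le\ (1+9\delta)r\ \le\ 2r.
$$
By downward induction on $k$, we construct estimators $\tilde x_k$ for $\mathrm{Comp}(1)$ and numbers $h_k$ such that
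$$
P_x\big(\|\tilde x_k-x\|>R_k(r)\big)\le h_kp_x(r)\quad\text{for all active }(x,r)\text{ with }r\ge\rho_k.\tag{8}
$$
When $\rho_k$ exceeds the diameter of $\mathcal S$, a constant estimator gives $h_k=0$.

For the inductive step, apply Proposition 1 with $\hat f=\hat x_k$, signal estimators $\hat x_{k+2}$ and $\tilde x_{k+2}$, and radius $2\rho_{k+2}$. Use the tasks $(x,x,(1+5\delta)r)$. For active $(x,r)$ with $\rho_k\le r\le\rho_{k+2}$, we have $b^0(x)\le g_{k+2}p_x(r)$ and $b^1(x)\le h_{k+2}p_x(r)$. We obtain an estimator $V$ such that, for these pairs,
$$
P_x(\|V-x\|>\lambda r)\le h_k'p_x(r),\qquad h_k'=\Lambda_k(g_k+2g_{k+2})+2h_{k+2},
$$
where $\Lambda_k=(1+3\delta)\exp(C\epsilon\delta^{-4}\rho_{k+2}^2)$.

Set $\tilde x_k=V$ if $\|V-\tilde x_{k+1}\|\le4\rho_{k+1}=\delta\rho_{k+2}$, and $\tilde x_k=\tilde x_{k+1}$ otherwise. Then (8) holds with $h_k=h_k'+h_{k+1}$, by the following three cases.

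- If $r\ge\rho_{k+2}$, then $\tilde x_k$ is within $\delta\rho_{k+2}=R_k(r)-R_{k+1}(r)$ of $\tilde x_{k+1}$.
- If $\rho_{k+1}\le r<\rho_{k+2}$, then $R_k(r)=R_{k+1}(r)=\lambda r$. A failure of $\tilde x_k$ is a failure of $V$ or of $\tilde x_{k+1}$.
- If $\rho_k\le r<\rho_{k+1}$, then outside an event of probability at most $h_k'p_x(r)+h_{k+1}p_x(\rho_{k+1})$ we have $\|V-x\|\le\lambda r\le2\rho_{k+1}$ and $\|\tilde x_{k+1}-x\|\le2\rho_{k+1}$. In that case $\tilde x_k=V$.

It remains to bound $h_0$. For $k\ge1$ we have $\rho_{k+2}=16\delta^{-2}\rho_k$, so $\epsilon\le c\delta^{14}$ gives $\Lambda_k\le(1+3\delta)g_k^{-1/2}$. Thus
$$
h_k\le4\sqrt{g_k}+h_{k+1}+2h_{k+2}.
$$
Since $g_{k+1}=g_k^{16/\delta^2}$ and $g_k\le e^{-1/(2000\delta)}$, downward induction gives $h_k\le5\sqrt{g_k}$ for $k\ge1$.

For $k=0$ we have $\rho_2^2=16\delta^{-9}$, so $\Lambda_0\le1+4\delta$. Therefore
$$
h_0\le(1+4\delta)(1+2g_2)+15\sqrt{g_1}\le1+5\delta.
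$$
For inactive pairs, $(1+5\delta)p_x(r)\ge1$ and there is nothing to prove. So $\tilde x_0$ satisfies (1) with $9\delta$ in place of $\delta$.

For the other direction, note that $T^{-1}$ is a $2\epsilon$-isometry on $T(\mathcal S)$. By Kirszbraun's theorem, $T$ and $T^{-1}$ extend to the whole spaces with Lipschitz constants $1+\epsilon$ and $(1-\epsilon)^{-1}$. Apply the first extension to the given estimator, which yields an estimator of $Tx$. Transfer it through $T^{-1}$ by the result just proved, and then apply the second extension. ∎

## IV. Parameter estimation above threshold

Now let the signal be $x(\theta)$, $\theta\in\Theta$, and let $f(\theta)\in\mathbb R^d$ be the quantity of interest. Both maps are arbitrary, so nuisance parameters are allowed.

**Theorem 2.** *Let $0<\delta\le1$, and let $T$ be an $\epsilon$-isometry on $\{x(\theta):\theta\in\Theta\}$. Suppose that some estimator for $\mathrm{Full}((1+\delta)\sigma^2)$ is within $\rho\sigma$ of $x(\theta)$ with probability at least $1/2$ for every $\theta$, and that*
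$$
\epsilon\le c\delta^{14},\qquad\epsilon\rho^2\le c\delta^5.
$$
*Then for every estimator $\hat f$ for $\mathrm{Full}((1+\delta)\sigma^2)$:*

*(a) there is an estimator $\tilde f$ for $\mathrm{Comp}(\sigma^2)$ such that, for all $\theta$ and $r\ge0$,*
$$
P_\theta\big(\|\tilde f-f(\theta)\|>(1+\delta)r\big)\le P_\theta\big(\|\hat f-f(\theta)\|>r\big)+\delta;
$$

*(b) there is an estimator $\tilde f$ for $\mathrm{Comp}(\sigma^2)$ such that*
$$
\sup_\theta\mathbb E_\theta\|\tilde f-f(\theta)\|^2\le(1+\delta)\sup_\theta\mathbb E_\theta\|\hat f-f(\theta)\|^2.
$$

*Under the same hypotheses, (a) and (b) also hold with Full and Comp exchanged.*

**Remark:** The hypothesis controls only the median signal error. Part (b) therefore applies even when rare outliers keep the MSE far above the CRLB.

*Proof.* We may take the hypothesis at variance $(1+\delta)^4$. Write $f=f(\theta)$ and put $t_0=\delta^{-2}+\delta^6\rho^2$. For $t\ge t_0$, let $u^2=4t/\gamma$.

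Lemma 2, rescaled, gives a signal estimator for $\mathrm{Full}(1+\delta)$ whose error exceeds $2u$ with probability at most $\frac12e^{-2t}$. By Theorem 1, both $\mathrm{Full}(1)$ and $\mathrm{Comp}(1)$ then have signal estimators whose error exceeds $4u$ with probability at most $e^{-2t}$.

Apply Proposition 1 at radius $4u$, and put $\kappa=C\epsilon\delta^{-10}$. The hypotheses give $\kappa t_0\le\delta$, and hence $\kappa\le\delta^3$. So every estimator $f^+$ for one of these two experiments has a counterpart $\tilde f_t$ for the other with
$$
P_\theta\big(\|\tilde f_t-f\|>(1+\delta)r\big)\le(1+3\delta)e^{\kappa t}P_\theta\big(\|f^+-f\|>r\big)+e^{-t}\tag{9}
$$
for all $\theta$ and $r$. Part (a) follows by taking $t=t_0$ and letting $f^+$ be $\hat f$ run after adding noise.

For (b), scale $f$ so that the maximal MSE of $\hat f$ at variance $1+\delta$ is one. (If it is infinite there is nothing to prove, and if it is zero then $f$ is constant.) Let $f^+$ be the conditional mean of $\hat f$ given the observation at variance $1$. Jensen's inequality and (6), with $a=2$ and $b=2+\delta$, give
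$$
\mathbb E_\theta\|f^+-f\|^2\le1,\qquad\mathbb E_\theta\|f^+-f\|^{2+\delta}\le1.
$$

Let $k_0=\lceil t_0\rceil$, and put $V_k=\tilde f_{3k}$ for $k\ge k_0$. Call $k>k_0$ *bad* if $\|V_k-f\|>2e^k$. By (9) and Markov's inequality, this has probability at most $3e^{-(2+\delta/2)k}$. Almost surely, only finitely many indices are bad.

Start from $V_{k_0}$ and project successively onto the balls $B(V_k,3e^k)$, $k>k_0$. If $k$ is not bad, the projection does not increase the error and leaves it at most $5e^k$. If, in addition, the error is already at most $e^k$, the point does not move. The sequence is therefore eventually constant, and we let $\tilde f$ be its limit.

If no index is bad, the error of $\tilde f$ is at most $\min(\|V_{k_0}-f\|,5e^{k_0+1})$. If the last bad index is $k$, the error is at most $5e^{k+1}$. Integrating (9) up to radius $5e^{k_0+1}$, we obtain
$$
\mathbb E_\theta\|\tilde f-f\|^2\le(1+\delta)^2(1+3\delta)e^{3\kappa k_0}+25e^{2-k_0}+75e^2\sum_{k>k_0}e^{-\delta k/2}.
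$$
This is $1+O(\delta)$, because $\kappa k_0\le2\delta$ and $k_0\ge\delta^{-2}$. ∎

## V. Sharpness of the conditions

### A. Isometry is necessary

Suppose that the conclusion of Theorem 1 holds in both directions for every $\sigma$. Take $r=0$, and let $\hat x$ be the minimum-distance test between two signals $x,x'$. With $Q$ the Gaussian tail function, (1) implies
$$
Q\Big(\frac{\|Tx-Tx'\|}{2\sigma}\Big)\le(1+\delta)\,Q\Big(\frac{\|x-x'\|}{2\sigma\sqrt{1+\delta}}\Big).
$$
Letting $\sigma\to0$ gives $\|Tx-Tx'\|\ge\|x-x'\|/\sqrt{1+\delta}$. The other direction gives $\|Tx-Tx'\|\le\sqrt{1+\delta}\,\|x-x'\|$. So $T$ is a $\delta$-isometry.

### B. An isometry can erase a parameter

Take $\sigma=1$ and consider the signals
$$
x_{ij}=(a\,e_i,\ b\,e_{ij})\in\mathbb R^m\times\mathbb R^{mn},\qquad i\le m,\ j\le n,
$$
where $e_i$ and $e_{ij}$ are standard basis vectors. For fixed $i$ and uniform $j$, the observed second block has $\chi^2$-divergence $(e^{b^2}-1)/n$ from pure noise. As $n\to\infty$, it carries no information about $i$.

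Take $m=2$, $a=3$ and $b=3/\sqrt\epsilon$, and let $T$ delete the first block. This is a linear $\epsilon$-isometry. The zero estimator has signal error $\rho=\sqrt{a^2+b^2}$, so $\epsilon\rho^2\le18$.

In $\mathrm{Full}(5/4)$, the parameter $f=i$ can be recovered with error probability below $0.03$. In $\mathrm{Comp}(1)$, the best average error probability tends to $1/2$ as $n\to\infty$. Both parts of Theorem 2 thus fail for $\delta=1/4$, however small $\epsilon$ is. Its threshold condition cannot be relaxed to $\epsilon\rho^2\le18$.

### C. The slack is at least of order $\sqrt\epsilon$

Use the same signals with a small $\eta>0$ and
$$
a^2=\eta b^2=2(1+\eta)\log m,\qquad\delta=\eta/8.
$$
Let $T$ multiply the first block by $1-\eta$. This is a $2\eta^2$-isometry. Take $(i,j)$ uniform, and let $n\to\infty$ and then $m\to\infty$.

Recall that $m$ orthogonal signals are decodable with probability tending to one when the ratio of energy to noise variance exceeds $2\log m$ by a fixed factor. The probability tends to zero when the ratio falls short by a fixed factor. So $\mathrm{Full}(1+\delta)$ recovers $i$. The estimate $(ae_{\hat\imath},0)$ then has error $b$ with probability tending to one, and MSE $(1+o(1))b^2$.

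Since $(1-\eta)^2(1+\eta)<1$, no estimator for $\mathrm{Comp}(1)$ recovers $i$. Its squared error in the first block is therefore at least $a^2/2$ with probability tending to one.

In the second block, any point is within squared distance $(1-\eta/8)b^2$ of at most $8/\eta$ of the orthogonal vectors $be_{ij}$. A list of bounded size contains the true $j$ with probability tending to zero. The total squared error is thus at least $(1+3\eta/8)b^2>(1+\delta)^2b^2$ with probability tending to one.

Hence $\delta\ge c\sqrt\epsilon$ is necessary, both in Theorem 1 and for the Bayes MSE. For the latter, this order is also sufficient.

**Proposition 2.** *Let $T$ be an $\epsilon$-isometry with $\epsilon\le1/100$. For every prior on $\mathcal S$ with finite second moment, the Bayes MSE of $x$ in $\mathrm{Comp}(\sigma^2)$ is at most $1+C\sqrt\epsilon$ times that in $\mathrm{Full}((1+\sqrt\epsilon)\sigma^2)$.*

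*Proof.* Let $I(s)$ and $I_T(s)$ be the mutual informations in the two experiments at noise variance $1/s$. By [6, Theorem 1.7], applying a 1-Lipschitz map to the input cannot increase the output entropy of a Gaussian channel. After Kirszbraun extension and zero padding, this gives
$$
I((1-\epsilon)^2s)\le I_T(s)\le I((1+\epsilon)^2s).
$$
Both functions are concave, and $2I'$ and $2I_T'$ are the Bayes MSEs of $x$ and $Tx$ respectively [17]. With $s_1=s/(1-\epsilon)^2$ and $s_2=(1+\sqrt\epsilon)s$, we get
$$
I_T'(s_2)\le\frac{I((1+\epsilon)^2s_2)-I(s)}{s_2-s_1}\le(1+C\sqrt\epsilon)I'(s).
$$
A Bayes MSE is half the mean squared distance between two posterior samples. So the compressive Bayes MSE of $x$ is at most $(1-\epsilon)^{-2}$ times that of $Tx$. ∎

## VI. Compressive estimation of sinusoids

Let $x(\omega)=N^{-1/2}(e^{j\omega n})_{n=0}^{N-1}$. As in [1], let $A$ have independent entries uniform on $\{\pm1,\pm j\}/\sqrt M$. Noise of variance $v$ now means $\mathcal{CN}(0,v\mathbb I)$.

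### A. Mixtures without separation

Differences of mixtures of $K\le N$ sinusoids lie in the image of the map
$$
(g_k,u_k)_{k\le2K}\mapsto\Big(\sum_kg_ku_k^n\Big)_{n=0}^{N-1}.
$$
This is a polynomial map of degree at most $N$ in $8K$ real variables. By [4, Theorem 2.6 and Lemma 2.15(c)], the normalized nonzero vectors in its image have an $\epsilon/(2\sqrt N)$-net of log-cardinality $O(K\log(N/\epsilon))$.

For a fixed unit vector $w$, we have $P(|\,\|Aw\|-1|>\epsilon/2)\le4e^{-cM\epsilon^2}$ [2]. Also $\|A\|\le\sqrt N$. A union bound over the net gives an $\epsilon$-isometry with probability at least $1-1/N$ when $M\ge C\epsilon^{-2}K\log(N/\epsilon)$. Theorem 1 then yields the following.

**Corollary 1.** *Let $0<\delta\le1$ and $M\ge C\delta^{-28}K\log(N/\delta)$. With probability at least $1-1/N$ over $A$, both transfers in Theorem 1 hold at every noise level for the set of all mixtures of $K$ sinusoids, with arbitrary gains and frequencies.*

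### B. The frequency of a single tone

Let the signal be $gx(\omega)$ with unknown $\omega$ and unknown complex gain satisfying $|g|\ge g_0$. Let $R_{\rm full}(v)$ and $R_A(v)$ be the minimax MSEs for $e^{j\omega}$ in $\mathrm{Full}(v)$ and $\mathrm{Comp}(v)$. Recall that $v=N\sigma^2/M$ in the model of [1].

**Corollary 2.** *Fix $\eta>0$ and $0<\delta\le1$. Let $N\ge N_0(\eta)$ and $M\ge C_1(\eta,\delta)\log N$. With probability at least $1-1/N$ over $A$,*
$$
\frac1{1+\delta}R_{\rm full}\Big(\frac v{1+\delta}\Big)\le R_A(v)\le(1+\delta)R_{\rm full}\big((1+\delta)v\big)
$$
*for all $g_0$ and $v$ with $g_0^2/v\ge(1+\delta)(1+\eta)\log N$.*

*Proof.* By Theorem 2(b) and the isometry above, it suffices to show the following. In unit noise $z$, with $|g|^2\ge(1+\eta)\log N$, the least squares estimate of the signal has median error bounded in terms of $\eta$ alone.

Let $\omega_0$ be the true frequency and $W(\omega)=x(\omega)^Hz$. Put $t=N|\omega-\omega_0|$, with distance measured on the circle. A union bound on a grid of $\lceil N\log N\rceil$ frequencies, together with Bernstein's inequality for trigonometric polynomials, gives $\sup|W|^2\le(1+\eta/2)\log N$ with probability $1-o(1)$.

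The least squares frequency maximizes $|x(\omega)^Hy|$. At $\omega_0$ this is at least $|g|-|W(\omega_0)|$. Elsewhere it is at most $|g|\pi/t+\sup|W|$. So for some $t_*=t_*(\eta)\ge1$, the maximizer has $t\le t_*$ with probability $1-o(1)$.

For $t\le t_*$, let $d=g'x(\omega)-gx(\omega_0)$. Then
$$
\|d\|\ge|g'|\big(1-|x(\omega)^Hx(\omega_0)|^2\big)^{1/2}\ge c|g'|t/t_*,\qquad|g'-g|\le\|d\|+|g'|t.
$$
It follows that $|d^Hz|\le Ct_*\|d\|X$, where
$$
X=|W(\omega_0)|+N^{-1}\sup_{t\le t_*}|W'(\omega)|.
$$
Since $\mathbb E|W'|\le N$ and $\mathbb E|W''|\le N^2$, we have $\mathbb EX\le2+2t_*$. The least squares error satisfies $\|d\|^2\le2|d^Hz|$. By Markov's inequality, it is at most $Ct_*^2$ with probability at least $3/4-o(1)$. ∎

The condition on $g_0^2/v$ asks only that the tone rise above the largest noise peak. Corollary 2 thus compares the optimal MSE curves themselves, including the part of the classical threshold region [18] where outliers are rare but still dominate the MSE.

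## VII. Conclusions

Pairwise isometry is necessary and sufficient, up to a polynomial change of tolerance, for compressive measurements to preserve the attainable error distributions of signal estimation in AWGN at all noise levels. For parameters, isometry can preserve the lower bounds while destroying the information. It preserves the minimax MSE once the median signal error is small compared with $\sigma/\sqrt\epsilon$.

Two questions remain open. The optimal slack in Theorem 1 lies between the orders $\epsilon^{1/2}$ and $\epsilon^{1/14}$, and we have determined it only for the Bayes MSE. The transferred estimators come from a minimax argument, and we do not know when an efficient estimator has an efficient counterpart.
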